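\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\cG{\mathcal G}
\def\cC{\mathcal C}
\def\eps{\varepsilon}
\def\Max{\textsc{Max}}
\def\Min{\textsc{Min}}
\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\raf}[1]{(\ref{#1})}
\newcommand{\proof}{\noindent {\bf Proof}~~}
\newcommand{\proofof}[1]{\noindent {\bf Proof of #1}~~}
\newcommand{\gm}{\operatorname{gm}}
\newcommand{\bone}{\ensuremath{\boldsymbol{1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\title{A Sharp Degree Threshold for Convex Polynomial Formulations of Mean Payoff Stochastic Games with Perfect Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex formulations of stochastic mean payoff games with perfect information (BWR-games). Boros, Elbassioni, Gurvich and Makino obtained a convex program for these games by substituting $y=b^{-x}$ for the potentials $x\in[-L,L]^n$, and remarked that it is not, as it stands, a system of convex polynomial inequalities. We show that such systems have a threshold at degree $b^L$. Let $b\ge2$ and $L\ge n$, with $n$ large. With degree $O(b^LnL\log b)$, a single inequality describes the feasible potentials of any game, to the tolerance used in their algorithm. With degree at most $b^{(1-\theta)L}$, for a fixed $\theta\in(0,1)$, an explicit game with two random positions needs $H^{\Theta(n/(q+1))}$ inequalities if $q\le n$ auxiliary variables are allowed, and $\Theta(n\log H)$ if their number is free. Here $H$ is the ratio of $L$ to the tolerance, assumed to lie in $[n^2,b^L]$. Linear inequalities attain both bounds. Our main tool is a local linearization theorem for projections of arbitrary convex polynomial systems.
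\end{abstract}

\section{Introduction}
We deal with \emph{BWR-games}, a standard form of zero-sum stochastic games with perfect information and mean payoff \cite{Gil57,GKK88}. Such a game is played on a digraph $G=(V,E)$, which may have loops but has no sinks or parallel arcs. Each position is black, white or random, $V=V_B\cup V_W\cup V_R$. The next move is selected by \Min\ in $V_B$, by \Max\ in $V_W$, and according to given probabilities $p(v,u)>0$ in $V_R$. A move $(v,u)$ transfers an integer reward $r(v,u)$ from \Min\ to \Max, and the payoff is the lower limit of the expected average reward per move. Every initial position $v$ has a value $\mu(v)$ \cite{Gil57,LL69}. We write $n=|V|$ and $k=|V_R|$, let $U\ge1$ bound the absolute values of the rewards, and let $D$ be the common denominator of the probabilities.

A vector of \emph{potentials} $x\in\RR^V$ transforms the rewards into $r_x(v,u)=r(v,u)+x(v)-x(u)$. Let $M[r_x](v)$ be the minimum, the maximum or the expectation of $r_x$ over the moves from $v$, according to whether $v$ is black, white or random. Then, for every $t\in\RR$,
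\begin{equation}\label{e-pot}
\mu\ge t\bone\quad\Longleftrightarrow\quad M[r_x]\ge t\bone\ \text{ for some }x\in\RR^V;
\end{equation}
see \cite{BEGM13} and \cite[Lemma 2]{BEGM17}. Boros, Elbassioni, Gurvich and Makino \cite{BEGM17} set $y(v)=b^{-x(v)}$ for a large base $b$, and relaxed the system $M[r_x]\ge t\bone$ to the convex program
\begin{align}
y(v)&\le \sum_{u\mid(v,u)\in E}b^{r(v,u)-t}y(u), &&\text{for }v\in V_W,\label{e-W}\\
y(v)&\le b^{r(v,u)-t}y(u), &&\text{for }v\in V_B,\ (v,u)\in E,\label{e-B}\\
y(v)&\le \prod_{u\mid(v,u)\in E}\big(b^{r(v,u)-t}y(u)\big)^{p(v,u)}, &&\text{for }v\in V_R.\label{e-R}
\end{align}
They bound the potentials by $L=nUk(2D)^k$, tolerate an error of $2\log_bn$ in $t$, and apply the ellipsoid method, which leads to a pseudo-polynomial algorithm for fixed $k$. For $k=0$ the program is linear and goes back to Schewe \cite{Sch09}.

Faster algorithms have since been found by other methods. Value iteration gives better pseudo-polynomial bounds \cite{AGKS22}, and recent preprints give a quasi-polynomial algorithm for the decision problem \cite{Ope26} and a strongly polynomial algorithm for fixed $k$ \cite{LXF26}. The exponential substitution remains a basic link between games and convex optimization. It also underlies the reductions to non-Archimedean \cite{AGS18} and real \cite{BLS24} semidefinite programming.

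Our starting point is Remark 1 of \cite{BEGM17}. It observes that Khachiyan's algorithm for convex polynomial inequalities \cite{Kha83} does not apply directly to \raf{e-W}--\raf{e-R}, because clearing the fractional exponents in \raf{e-R} destroys convexity. This excludes one way of rewriting the program. One could still try other polynomials, higher degrees or auxiliary variables, and use the fact that only a bounded part of the feasible region is needed, and only approximately. We ask how much can be gained in this way.

The closest earlier result that we know of concerns degree one. Ben-Tal and Nemirovski \cite{BN01} showed that $\Theta(n\log\frac1\eps)$ linear inequalities are necessary and sufficient for a lifted $\eps$-approximation of the second-order cone. Obstructions to exact conic lifts are surveyed in \cite{FGPST22}. Such bounds do not carry over to polynomials of unrestricted degree, since every convex body can be approximated by a single convex polynomial inequality \cite{Ham63,Kro10}. So the question is at what degree polynomials start to help.

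\subsection*{Main results}
A set $S\subseteq\RR^n$ has \emph{type} $(m,d,q)$ if it is the projection on the first $n$ coordinates of a convex set
\[
Q=\{z\in\RR^{n+q}\mid g_1(z)\le0,\ldots,g_m(z)\le0\},
\]
where each $g_i$ is a polynomial of degree at most $d$ that is convex on $Q$. Here $d\ge1$, and we say \emph{linear} if $d=1$. The coefficients are arbitrary reals, and convexity outside $Q$ is not required.

Fix a game, a number $t$ and a base $b\ge2$. Powers and logarithms of vectors are taken componentwise, and $\log$ means $\log_2$. A set $S\subseteq\RR^V_{>0}$ is an \emph{$(L,\eta)$-formulation} if
\begin{itemize}
\item[(F1)] $b^{-x}\in S$ whenever $\|x\|_\infty\le L$ and $M[r_x]\ge t\bone$, and
\item[(F2)] $M[r_x]\ge(t-\eta)\bone$ whenever $b^{-x}\in S$.
\end{itemize}
For example, the positive solutions of \raf{e-W}--\raf{e-R} form an $(L,\log_bn)$-formulation. In a \emph{weak} formulation, (F1) only asks that $S$ contain some positive multiple of $b^{-x}$. This permits any normalization of the potentials.

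The first theorem holds for all games. Below degree $b^L$, a formulation of moderate size can be made linear, at the cost of a constant factor in the range of the potentials and a small increase in the tolerance. Slightly above this degree, one inequality is enough.

\begin{theorem}\label{t-all}
Let $\cG$ be a BWR-game with $n\ge2$ positions, and let $t\in\RR$, $b\ge2$ and $L\ge1$.
\begin{itemize}
\item[(i)] Let $0<\theta<1$ and $L'=\theta L/4$. If $\cG$ has an $(L,\eta)$-formulation of type $(m,d,q)$ with $800\,d\,(n+m)^{3/2}\le b^{(1-\theta)L}$, then it has a linear $(L',\eta+2b^{-L'})$-formulation, with auxiliary variables, that has at most $3m+5n+2$ inequalities.
\item[(ii)] $\cG$ has an $(L,\log_b(2n))$-formulation of type $(1,d,0)$ with $d=O(b^LnL\log b)$, whose polynomial is convex on all of $\RR^V$.
\end{itemize}
\end{theorem}

Next, let $s\ge2$ be a power of two and $n=2s+2$. The game $\cG_n$ consists of two disjoint \emph{blocks}. Each block has one random position, which moves with equal probabilities to $s$ black positions, and each black position has only a loop. All rewards are $0$, and we take $t=0$. Thus $k=2$ and $D=s$.

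\begin{theorem}\label{t-main}
Fix $0<\theta<1$ and let $n$ be sufficiently large in terms of $\theta$. Suppose that $b\ge2$, $L\ge n$, and that $H:=L/\eta$ satisfies $n^2\le H\le b^L$. Then the least number of inequalities in an $(L,\eta)$-formulation of $\cG_n$ of degree at most $b^{(1-\theta)L}$ is
\begin{itemize}
\item[(i)] $H^{\Theta(n/(q+1))}$, if at most $q$ auxiliary variables are allowed, where $0\le q\le n$;
\item[(ii)] $\Theta(n\log H)$, if any number of auxiliary variables is allowed.
\end{itemize}
The constants depend only on $\theta$. The lower bounds hold also for weak formulations, and the upper bounds are attained by linear ones.
\end{theorem}

The values of $b$, $L$ and $\eta=2\log_bn$ chosen in \cite{BEGM17} meet these assumptions. For them, the number of inequalities needed in the variables $y$ is $(nU)^{\Theta(n)}$ for every degree from $1$ up to $b^{(1-\theta)L}$. By Theorem~\ref{t-all}(ii) it drops to one at degree $b^{(1+o(1))L}$. Hence the exponent $L$ in the threshold is exact.

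The game $\cG_n$ is trivial to solve, so one may object that describing all its feasible potentials is more than an algorithm needs. We therefore also consider replacements of \raf{e-R} that only have to give the right answer. Let $\cG(n,U)$ be the family of games obtained from $\cG_n$ by giving each black position an arbitrary non-empty set of moves, with integer rewards in $[-U,U]$. All these games have the same constraints \raf{e-R}. Call $S\subseteq\RR^V_{>0}$ a \emph{substitute} if, for every game in $\cG(n,U)$, we have $\mu\ge0$ exactly when some $y\in S$ satisfies \raf{e-B} with $t=0$. By \raf{e-pot}, the positive solutions of the two constraints \raf{e-R} form a substitute.

\begin{theorem}\label{t-dec}
Let $n$ be sufficiently large, $b\ge2$ and $U\ge7n^2$. Every substitute of type $(m,d,q)$ with $d\le b^{U/4}$ has $m\ge U^{\Omega(n/(q+1))}$ and $m=\Omega(n\log U)$.
\end{theorem}

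In particular, a substitute with $o(n)$ auxiliary variables cannot have both its size and its degree polynomial in $n$, $U$ and $D^k$. We also show that $\cG_n$ has no exact formulation by polynomials that are convex on the whole space, whatever their number and degree (Proposition~\ref{p-exact}).

All these bounds are unconditional. They concern formulations in the variables $y=b^{-x}$, and do not bound the time needed to solve games by other means. They rest on Theorem~\ref{t-lin}, which applies to every set of type $(m,d,q)$ and does not involve games.

\section{Polynomials on convex sets}
Let $T_j$ denote the Chebyshev polynomial of degree $j$. Recall that $|T_j|\le1$ on $[-1,1]$, and that for $\omega\ge1$ the value $T_j(\omega)$ lies between $\frac12(\omega+\sqrt{\omega^2-1})^j$ and $(\omega+\sqrt{\omega^2-1})^j$. We need two classical facts.

\begin{fact}[Markov, Chebyshev; see \cite{Riv90}]\label{f-markov}
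If a univariate polynomial $\phi$ of degree at most $d$ satisfies $|\phi|\le B$ on $[0,1]$, then
\begin{itemize}
\item[(i)] $|\phi'|\le2d^2B$ on $[0,1]$;
\item[(ii)] $|\phi(-1)|\le T_d(3)B\le6^dB$.
\end{itemize}
\end{fact}

\begin{fact}[Minkowski, Radon; see \cite{BF34}]\label{f-centroid}
If an affine function is non-negative on an $\ell$-dimensional polytope, then its value at the centroid is at least $\frac1{\ell+1}$ times its maximum over the polytope.
\end{fact}

The following lemma bounds the non-linear part of a polynomial on a small symmetric set, which may stick out of the region where the polynomial is convex.

\begin{lemma}\label{l-taylor}
Let $Z$ be a polytope containing $0$. Let $f$ be a polynomial of degree at most $d$, without constant and linear terms, which is convex and at most $B$ on $Z$. Then, for $0\le\alpha\le\frac1{24d^2}$,
\[
|f(z)|\le576\,Bd^2\alpha^2\qquad\text{for all }z\in\alpha(Z-Z).
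\]
\end{lemma}
\proof
Write $f=\sum_{j\ge2}f^{(j)}$, where $f^{(j)}$ is homogeneous of degree $j$. For $z\in Z$ and $\omega\in[0,1]$, convexity gives $0\le f(\omega z)\le\omega f(z)$. So the polynomial $f(\omega z)/\omega=\sum_jf^{(j)}(z)\omega^{j-1}$ takes values in $[0,B]$ on $[0,1]$. Applying Fact~\ref{f-markov}(i) $j-1$ times, we get
\[
|f^{(j)}(z)|\le B_j:=B\,\frac{(2d^2)^{j-1}}{(j-1)!}\qquad\text{for }z\in Z.
\]
If $z',z''\in Z$, then $\frac12(z'+\omega z'')\in Z$ for $\omega\in[0,1]$. Fact~\ref{f-markov}(ii), applied to $\omega\mapsto f^{(j)}(\frac12(z'+\omega z''))$, yields $|f^{(j)}(z'-z'')|\le12^jB_j$. Therefore
\[
|f(\alpha(z'-z''))|\le\sum_{j\ge2}(12\alpha)^jB_j=12\alpha B\big(e^{24\alpha d^2}-1\big)\le576\,Bd^2\alpha^2,
\]
as $e^\omega-1\le2\omega$ on $[0,1]$.
\qed

In the other direction, a convex polynomial of degree about $\eps^{-1/2}$ can bend sharply within distance $\eps$. Chebyshev polynomials are a standard way to gain this square root; see \cite{Bar14} for their use in approximating convex bodies.

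\begin{lemma}\label{l-barrier}
For $0<\eps\le1$ and $N\ge1$, there is a non-negative convex polynomial $\psi$ on $\RR$, of degree $O(\eps^{-1/2}\log\frac{2N}\eps)$, such that $\psi\le1$ on $[-1,0]$ and $\psi>N$ on $[\eps,\infty)$.
\end{lemma}
\proof
Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(\omega)=T_j(1+2\omega)^2$. It is convex, non-negative, increasing on $[0,\infty)$, and at most $\frac12$ on $[-1,0]$. For $\omega\ge\eps/2$ we have $T_j(1+2\omega)\ge\frac12(1+\sqrt\eps)^j\ge\frac122^{j\sqrt\eps}$. Hence $\psi(\eps)\ge\frac{\eps^2}{32}4^{j\sqrt\eps}$, which exceeds $N$ for some $j=O(\eps^{-1/2}\log\frac{2N}\eps)$.
\qed

\section{Linearizing the convex programs}
In this section we replace each polynomial by its tangent at one point, and confine the variables to a parallelepiped on which this changes little. The parallelepiped comes from a basis of maximum volume, a device used for extended formulations by Rothvo\ss\ \cite{Rot13}. Its dimension is at most $n+m$, however many auxiliary variables there are.

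\begin{theorem}\label{t-lin}
Let $S\subseteq\RR^n$ have type $(m,d,q)$, let $A\subseteq S$ be a polytope, and let $o\in A$. For $0<\beta<1$, put
\[
\nu:=n+\min\{m,q\},\qquad\tau:=\frac{\beta}{1152\,d^2\nu^3}.
\]
Then there are a point $\bar a\in A$ and a polytope $P\supseteq A$ such that
\begin{equation}\label{e-lin}
(1-\tau)o+\tau\big((1-\beta)y+\beta\bar a\big)\in S\qquad\text{for all }y\in P,
\end{equation}
and $P$ is an affine image of a polytope given by at most $m+2\nu$ linear inequalities in at most $\nu$ variables.
\end{theorem}
\proof
If $A=\{o\}$, take $P=A$. Otherwise, let $Q$ and $g_1,\ldots,g_m$ be as in the definition of type, and let $\pi$ be the projection. Lift $o$ and the vertices of $A$ to points of $Q$, and let $Z\subseteq Q$ be the convex hull of the lifts, so that $\pi(Z)=A$. After a translation, the lift of $o$ is $0$, and $o=0$.

Write $g_i=f_i-h_i$, where $h_i(z):=-g_i(0)-\nabla g_i(0)^Tz$. Then $f_i$ has no constant or linear terms and is convex on $Z$, and $0\le f_i\le h_i$ on $Z$. Let $\sigma_i$ be the maximum of $h_i$ on $\tau Z$. For $z\in Z$,
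\[
\tau f_i(z)\le\tau h_i(z)+(1-\tau)h_i(0)=h_i(\tau z)\le\sigma_i.
\]
By Lemma~\ref{l-taylor} with $B=\sigma_i/\tau$ and $\alpha=\nu\tau$,
\begin{equation}\label{e-rem}
f_i(z)\le576\,d^2\nu^2\tau\sigma_i=\frac{\beta\sigma_i}{2\nu}\qquad\text{for }z\in\nu\tau(Z-Z).
\end{equation}

The linear map $\Phi(z):=(\pi(z),\nabla g_1(0)^Tz,\ldots,\nabla g_m(0)^Tz)$ has rank at most $\nu$, and $\Phi(z)$ determines $\pi(z)$ and all $h_i(\tau z)$. Let $\ell\le\nu$ be the dimension of the polytope $\Phi(Z)$, which contains $0$. Choose $z_1,\ldots,z_\ell\in Z$ so that $\Phi(z_1),\ldots,\Phi(z_\ell)$ span a parallelepiped of maximum $\ell$-dimensional volume, and put $z(\xi):=\sum_j\xi_jz_j$. By Cramer's rule, for each $z\in Z$ there is a $\xi\in[-1,1]^\ell$ with $\Phi(z(\xi))=\Phi(z)$. Define
\[
C:=\{\xi\in[-1,1]^\ell\mid h_i(\tau z(\xi))\ge0\text{ for all }i\},\qquad P:=\{\pi(z(\xi))\mid\xi\in C\}.
\]
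Since $h_i\ge0$ on $\tau Z\subseteq Z$, we have $P\supseteq A$.

Choose $\bar z\in Z$ such that $\Phi(\bar z)$ is the centroid of $\Phi(Z)$, and let $\bar a:=\pi(\bar z)$. By Fact~\ref{f-centroid}, $h_i(\tau\bar z)\ge\frac{\sigma_i}{\ell+1}\ge\frac{\sigma_i}{2\nu}$ for all $i$. For $\xi\in C$, consider
\[
z':=\tau\big((1-\beta)z(\xi)+\beta\bar z\big).
\]
The convex set $Z-Z$ contains $0$, $\bar z$ and each $\xi_jz_j$. So $z'\in\nu\tau(Z-Z)$, and by \raf{e-rem},
\[
h_i(z')=(1-\beta)h_i(\tau z(\xi))+\beta h_i(\tau\bar z)\ge\frac{\beta\sigma_i}{2\nu}\ge f_i(z').
\]
Thus $z'\in Q$, and projecting gives \raf{e-lin}.
\qed

Condition (F2) is invariant under multiplying $b^{-x}$ by a positive scalar. So when $o$ is close to the origin, the shrinking in \raf{e-lin} does almost no harm. The next lemma makes this precise.

\begin{lemma}\label{l-cone}
Let $S\subseteq\RR^n_{>0}$ have type $(m,d,q)$, let $\nu:=n+\min\{m,q\}$, and let $\eps>0$ satisfy
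\[
\rho:=192\,d\,\nu^{3/2}\sqrt\eps\le1.
\]
Let $A\subseteq[0,1]^n$ be finite. Suppose that $S$ contains a point $o\le\eps\bone$ and, for each $a\in A$, a point $\alpha_aa$ with $\alpha_a\ge1$. Then there is a polytope $P\supseteq A$ such that
\begin{itemize}
\item[(i)] $P$ is an affine image of a polytope given by at most $m+2\nu+2$ linear inequalities in at most $\nu+1$ variables;
\item[(ii)] for each $y\in P$ there is a $\Delta\in[0,\rho]^n$ such that $S$ contains a positive multiple of $y+\Delta$.
\end{itemize}
\end{lemma}
\proof
The point $a+(1-1/\alpha_a)o$ is a convex combination of $\alpha_aa$ and $o$. So the convex hull of these points and $o$ lies in $S\cap[0,2]^n$. Apply Theorem~\ref{t-lin} to this polytope with $\beta:=\rho/8$, and let $P_0$ and $\bar a$ be the result. Since $\beta^2=576\,d^2\nu^3\eps$, we have $\eps/\tau=2\beta$.

Let $P:=\{y'-\omega o\mid y'\in P_0,\ \omega\in[0,1]\}$. Then $P\supseteq A$, and (i) holds. For $y=y'-\omega o$, the point of $S$ that \raf{e-lin} assigns to $y'$ equals $\tau(1-\beta)(y+\Delta)$, where
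\[
\Delta=\frac1{1-\beta}\left(\frac{1-\tau+\tau(1-\beta)\omega}{\tau}\,o+\beta\bar a\right).
\]
The components of $\Delta$ lie between $0$ and $2(\eps/\tau+2\beta)=\rho$.
\qed

\proofof{Theorem~\ref{t-all}(i)}
Multiply the given formulation by $b^{-L}$ and call the result $S$; it still satisfies (F2). Let
\[
Y:=\{b^{-L'}b^{-x}\mid\|x\|_\infty\le L',\ M[r_x]\ge t\bone\}\subseteq[b^{-2L'},1]^V.
\]
If $Y$ is empty, the inequality $1\le0$ is the required formulation. Otherwise, let $\eps:=b^{2L'-2L}$. Applying (F1) to the potentials $x\pm(L-L')\bone$ shows that $S$ contains both $Y$ and $\eps Y$. By the assumption on $d$, the number $\rho$ of Lemma~\ref{l-cone} is at most $\frac14b^{-3L'}$. Choose a finite set $A\subseteq Y$ such that every point of $Y$ is within $\ell_\infty$-distance $\rho$ of $A$, and let $P$ be given by that lemma. The set
\[
S':=\{y\ge b^{-2L'}\bone\mid\|y-y'\|_\infty\le\rho\text{ for some }y'\in P\}
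\]
contains $Y$. It is the projection of a polyhedron with at most $m+2\nu+2+3n\le3m+5n+2$ inequalities.

Let $y\in S'$. By Lemma~\ref{l-cone}(ii), $S$ contains a positive multiple of a vector $y''$ such that $|y''(v)-y(v)|\le2\rho\le\kappa y(v)$ for all $v$, where $\kappa:=\frac12b^{-L'}\le\frac12$. The rewards transformed by $-\log_by$ and by $-\log_by''$ differ by at most $\log_b\frac{1+\kappa}{1-\kappa}\le2\kappa\log3\le2b^{-L'}$. Hence $b^{L'}S'$ is an $(L',\eta+2b^{-L'})$-formulation.
\qed

\section{Constructing formulations}
We begin by approximating a geometric mean by linear functions.

\begin{lemma}\label{l-planes}
Let $p_1,\ldots,p_\ell>0$ sum to $1$, let $f(y):=\prod_iy_i^{p_i}$, and let $W,\gamma>0$. There is a set $\cC$ of at most $(2W/\gamma+2)^\ell$ positive vectors such that
\[
f(y)\le\min_{c\in\cC}c^Ty\le e^\gamma f(y)
\]
for all $y>0$ with $\max_iy_i\le e^W\min_iy_i$.
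\end{lemma}
\proof
Take all vectors $c_i=p_ie^{\zeta_i}$, where the $\zeta_i\in[-W,W+\gamma)$ are integer multiples of $\gamma$ with $\sum_ip_i\zeta_i\ge0$. The first inequality follows from the AM--GM inequality. For the second, obtain $\zeta_i$ by rounding $\ln(f(y)/y_i)$ up to a multiple of $\gamma$.
\qed

\proofof{Theorem~\ref{t-all}(ii)}
In \raf{e-R}, replace $\prod_uy(u)^{p(v,u)}$ by each of the linear functions of Lemma~\ref{l-planes}, with $W=\ln(2b^{2L})$ and $\gamma=\ln2$. Together with \raf{e-W} and \raf{e-B}, this gives a list of inequalities of the form $y(v)\le c^Ty$ with $c\ge0$. Consider the affine functions
\[
\frac{y(v)-c^Ty}{b^L(1+\|c\|_1)},\qquad\frac{y(v)-b^L}{b^L},\qquad\frac{b^{-L}-y(v)}{b^L},
\]
the first for each inequality in the list, and the other two for each $v\in V$. Call them $h_1,\ldots,h_N$, and note that $\log N=O(nL\log b)$. Let $\psi$ be given by Lemma~\ref{l-barrier} for $\eps:=\frac14b^{-2L}$. The inequality
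\begin{equation}\label{e-one}
\sum_{i=1}^N\psi(h_i(y))\le N
\end{equation}
is convex and has the claimed degree. If $x$ is as in (F1), then all $h_i(b^{-x})$ lie in $[-1,0]$, so $b^{-x}$ satisfies \raf{e-one}.

Conversely, \raf{e-one} implies $h_i(y)\le\eps$ for all $i$. Hence all components of $y$ lie in $[\frac34b^{-L},\frac54b^L]$. For each inequality in the list we get
\[
y(v)-c^Ty\le\tfrac14b^{-L}(1+\|c\|_1)\le\tfrac13\big(y(v)+c^Ty\big),
\]
that is, $y(v)\le2c^Ty$. For $x=-\log_by$, the difference $t-M[r_x](v)$ is thus at most $\log_b(2n)$ at white positions, $\log_b2$ at black positions, and $\log_b4$ at random positions.
\qed

We turn to the game $\cG_n$. Write the variables of one block as $y=(y_0;y_1,\ldots,y_s)$, where $y_0$ belongs to the random position, and let $\gm(y):=(y_1\cdots y_s)^{1/s}$. The condition $M[r_x]\ge-\eta\bone$ says precisely that both blocks of $b^{-x}$ satisfy
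\begin{equation}\label{e-gm}
y_0\le b^\eta\gm(y).
\end{equation}
Part (ii) of the next lemma is the folding construction of \cite{BN01} (see also \cite{KP11}), with hyperbolic rotations in place of circular ones.

\begin{lemma}\label{l-upper}
Let $H=L/\eta\ge n$. Then $\cG_n$ has linear $(L,\eta)$-formulations
\begin{itemize}
\item[(i)] with at most $q$ auxiliary variables and $H^{O(n/(q+1))}$ inequalities, for each $0\le q\le n$;
\item[(ii)] with $O(n\log H)$ inequalities.
\end{itemize}
\end{lemma}
\proof
We treat each block separately.

(i) Let $K:=\min\{s,\lfloor q/2\rfloor+1\}$, and split $y_1,\ldots,y_s$ into $K$ non-empty groups of size at most $\lceil s/K\rceil$. Let $\Gamma_j$ be the geometric mean of all variables in the first $j$ groups. It is a weighted geometric mean of the $j$th group and, if $j>1$, of $\Gamma_{j-1}$. Introduce variables $z_1,\ldots,z_{K-1}$, let $z_K$ stand for $y_0$, and confine all variables to $[b^{-L},b^L]$. Bound $z_j$ from above by the linear functions that Lemma~\ref{l-planes} provides for this weighted mean, with $z_{j-1}$ in place of $\Gamma_{j-1}$, $W=2L\ln b$ and $\gamma=(\eta\ln b)/K$.

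Setting $z_j=\Gamma_j$ for $j<K$ proves (F1). By induction, every solution has $z_j\le e^{j\gamma}\Gamma_j$, which for $j=K$ is \raf{e-gm}. The two blocks use $2(K-1)\le q$ auxiliary variables and at most $2K(4KH+2)^{\lceil s/K\rceil+1}+O(n)$ inequalities.

(ii) Put $y_1,\ldots,y_s$ at the leaves of a complete binary tree, $y_0$ at its root, and new variables at the other nodes, all confined to $[b^{-L},b^L]$. Let $W_i:=2^{1-i}L\ln b$ and $I:=\lceil\log(H\log s)\rceil=O(\log H)$. For a node $z$ with children $\alpha_0,\beta_0$, introduce variables $w_1,\ldots,w_I$, define the linear forms
\[
\alpha_i:=e^{-W_i/2}(\alpha_{i-1}+\beta_{i-1}-w_i),\qquad\beta_i:=e^{W_i/2}w_i,
\]
and impose
\[
0\le w_i\le\min\{\alpha_{i-1},\beta_{i-1}\}\quad(i=1,\ldots,I),\qquad z\le e^{W_I/2}\min\{\alpha_I,\beta_I\}.
\]
We have $\alpha_i\beta_i=\alpha_{i-1}\beta_{i-1}-(\alpha_{i-1}-w_i)(\beta_{i-1}-w_i)\le\alpha_{i-1}\beta_{i-1}$. So every solution has $z\le e^{W_I/2}\sqrt{\alpha_0\beta_0}$. The tree has depth $\log s$, and $\frac12W_I\log s\le\eta\ln b$, so \raf{e-gm} follows.

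Conversely, the choice $w_i=\min\{\alpha_{i-1},\beta_{i-1}\}$ preserves the product $\alpha_i\beta_i$. It also gives $\ln(\alpha_i/\beta_i)=|\ln(\alpha_{i-1}/\beta_{i-1})|-W_i$, so that $|\ln(\alpha_i/\beta_i)|\le W_i$ by induction. Hence every $z\le\sqrt{\alpha_0\beta_0}$ satisfies the last constraint. Giving each new tree variable the geometric mean of its children proves (F1).
\qed

\section{Lower bounds for $k=2$}
We apply Lemma~\ref{l-cone} to one block of $\cG_n$. The second block ensures that, however a weak formulation is normalized, one of the blocks comes close to the origin. The facets of the resulting polytope are counted with a hiding set, as in \cite{KW15}, and compared with the faces of its lift, as in \cite{BN01,Goe15}.

\begin{lemma}\label{l-lower}
Under the assumptions of Theorem~\ref{t-main}, every weak $(L,\eta)$-formulation $S$ of $\cG_n$ of type $(m,d,q)$ with $d\le b^{(1-\theta)L}$ satisfies
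\[
m\ge\frac\theta{200}\,n\log H\qquad\text{and}\qquad m\ge H^{\theta n/(400(q+1))}.
\]
\end{lemma}
\proof
If both $m$ and $q$ exceed $n\log H$, then $H^{n/(q+1)}\le2$ and there is nothing to prove. So let $\min\{m,q\}\le n\log H$. Put
\[
\lambda:=\frac{\theta L\ln b}4,\qquad J:=\lfloor H^{\theta/8}\rfloor,\qquad\delta:=\frac\lambda{2J},\qquad\kappa:=\frac\lambda{8sJ^2},\qquad\eps:=e^\lambda b^{-2L}.
\]
The assumptions imply that $n$ and $\log H$ are at most $6\lambda/\theta$, that $s\le H^{1/2}$, and that $J^2\le\min\{H^{1/4},e^\lambda\}$. In particular $\lambda$ and $J$ tend to infinity with $n$. For large $n$ we therefore have $\lambda\ge4$, $J\ge3$, and
\begin{equation}\label{e-par}
\frac{\eta\ln b}\kappa=\frac{32sJ^2}{\theta H}\le\frac{32}{\theta H^{1/4}}\le\frac12,\qquad\kappa\ge\frac\theta{24}e^{-\lambda}>2e^{-2\lambda}.
\end{equation}

\emph{The hiding set.} For $j\in\{0,\ldots,J-1\}^{s/2}$, let
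\[
w^j:=e^{-\lambda/2}\big(e^\kappa;\ e^{\delta j_1},e^{-\delta j_1},\ldots,e^{\delta j_{s/2}},e^{-\delta j_{s/2}}\big)\in[e^{-\lambda},1]^{s+1}.
\]
Then $w^j_0=e^\kappa\gm(w^j)$. Let $A$ be the set of midpoints $a=\frac12(w^j+w^{j'})$ with $j\ne j'$. Since $\ln\cosh\omega\ge\frac14\min\{\omega,\omega^2\}$ for $\omega\ge0$, we have $\ln\cosh(\delta/2)\ge\lambda/(16J^2)=\kappa s/2$. Consequently
\begin{equation}\label{e-mid}
\gm(a)=e^{-\lambda/2}\prod_{i=1}^{s/2}\left(\cosh\frac{\delta(j_i-j'_i)}2\right)^{2/s}\ge e^{-\lambda/2}e^\kappa=a_0.
\end{equation}

\emph{Choosing a block.} For $a,a'\in A$, the vectors $(a,\eps a')$ and $(\eps a,a')$ have all components in $[b^{-2L},1]$. By \raf{e-mid}, after multiplication by $b^L$ they take the form $b^{-x}$ with $x$ as in (F1). So each has a positive multiple in $S$. Fix one multiplier for each of these finitely many vectors, and rescale $S$ so that the smallest multiplier is $1$. Exchanging the blocks if necessary, we may assume that it belongs to a vector $(\eps a^*,a^{**})$. The set
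\[
S_1:=\{y\in\RR^{s+1}\mid(y,\omega a^{**})\in S\text{ for some }\omega\in\RR\}
\]
has type $(m,d,q+1)$, and its points are positive and satisfy \raf{e-gm}. It contains $o:=\eps a^*\le\eps\bone$. For each $a\in A$ it also contains $\alpha_aa$, where $\alpha_a\ge1$ is the multiplier of $(a,\eps a^{**})$.

\emph{Linearization.} For $S_1$, the parameters of Lemma~\ref{l-cone} satisfy
\[
\nu=s+1+\min\{m,q+1\}\le2n\log H\le72\lambda^2/\theta^2,
\]
and hence, for large $n$, $\rho\le192\,\nu^{3/2}e^{-7\lambda/2}\le e^{-3\lambda}$. Let $P\supseteq A$ be the polytope given by that lemma. Suppose that some $w^j$ lies in $P$. Then $y=w^j+\Delta$ satisfies \raf{e-gm} for some $\Delta\in[0,\rho]^{s+1}$. But by \raf{e-par},
\[
b^\eta\gm(y)\le e^{\kappa/2}(1+\rho e^\lambda)\gm(w^j)<e^\kappa\gm(w^j)=w^j_0\le y_0,
\]
a contradiction. So no $w^j$ lies in $P$.

\emph{Counting faces.} The vertices of a triangle are affine combinations of the midpoints of its sides, so every $w^j$ lies in the affine hull of $P$. Apart from the constant first coordinate, the $w^j$ form a product of $s/2$ non-collinear planar sets. Hence $\dim P\ge s$. Each $w^j$ violates the inequality of some facet of $P$, and no two violate the same one, because their midpoint is in $P$. Thus $P$ has at least $J^{s/2}$ facets.

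On the other hand, $P$ is an affine image of a polytope $C$ of dimension at most $\nu+1\le s+q+3$, given by at most $\bar m:=3m+n+2$ inequalities. The preimages of the facets of $P$ are distinct proper faces of $C$ of dimension at least $s-1$, and so of codimension at most $q+4$. A face of codimension $i$ is obtained by turning $i$ of the inequalities into equations. For large $n$, it follows that
\[
\min\{2^{\bar m},\bar m^{q+4}\}\ge J^{s/2}\ge H^{\theta n/50}.
\]
The first bound gives $\bar m\ge\frac\theta{50}n\log H\ge4(n+2)$ for large $n$. Hence $m\ge n+2$ and $\bar m\le4m\le m^2$. Both claims follow, the second since $2(q+4)\le8(q+1)$.
\qed

Theorem~\ref{t-main} is the combination of Lemmas~\ref{l-upper} and~\ref{l-lower}. To pass to substitutes, we use the black moves to prescribe the ratios between the variables.

\bigskip

\proofof{Theorem~\ref{t-dec}}
Let $S$ be the substitute and $L:=\lfloor U/2\rfloor-1$. Let $S'$ consist of all $y'\in\RR^V$ for which there are $y\in S$ and $\omega\in\RR$ with
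\[
y'=y\text{ on }V_B,\qquad y'\le b^2y\text{ on }V_R,\qquad\omega\bone\le y'\le b^{2L}\omega\bone.
\]
These conditions force $\omega>0$. So $S'\subseteq\RR^V_{>0}$, and $S'$ has type $(m+2n+2,d,q+3)$. We claim that it is a weak $(L,3)$-formulation of $\cG_n$.

To check (F2), take $y'\in S'$ with its witness $y$, and a random position $v$ with successors $u_1,\ldots,u_s$. Replace the loop at each $u_i$ by a move to $v$ with reward
\[
r_i:=\left\lceil\log_b\frac{y'(u_i)}{y'(v)}\right\rceil+2.
\]
As $|r_i|\le2L+2\le U$, the resulting game is in $\cG(n,U)$. We have $y(u_i)\le b^{r_i-2}y'(v)\le b^{r_i}y(v)$, so $y$ satisfies \raf{e-B} for this game. Therefore its value at $v$, which is $\frac1{2s}\sum_ir_i$, is non-negative. This gives \raf{e-gm} with $\eta=3$ for the corresponding block of $y'$.

To check the weak form of (F1), let $x$ be as in (F1) for $\cG_n$. The vector $b^{-x}$ is a convex combination of the vectors $b^{-x'}$, where $x'$ is obtained by rounding each component of $x$ up or down to an integer. The positive multiples of points of $S'$ form a convex set, so it is enough to treat one such $x'$. Note that $\|x'\|_\infty\le L$.

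Let $x''$ equal $x'$ on $V_B$ and $x'+2$ on $V_R$. Give each black position $u$ a move to every $w\in V$, with reward $x''(w)-x''(u)$. This game is in $\cG(n,U)$. It satisfies $M[r_{x''}]\ge0$, since the transformed rewards of the black moves vanish and the added $2$ compensates for the rounding at the random positions. By \raf{e-pot} we have $\mu\ge0$, so some $y\in S$ satisfies \raf{e-B}, that is,
\[
y(u)b^{x''(u)}\le y(w)b^{x''(w)}\qquad\text{for all }u\in V_B,\ w\in V.
\]
Hence there is an $\alpha>0$ with $y=\alpha b^{-x'}$ on $V_B$ and $b^2y\ge\alpha b^{-x'}$ on $V_R$. Taking $\omega=\alpha b^{-L}$, we see that $\alpha b^{-x'}\in S'$, which proves the claim.

Now $H:=L/3\ge\max\{n^2,\sqrt U\}$ and $d\le b^{U/4}\le b^{3L/4}$. So Lemma~\ref{l-lower} applies with $\theta=\frac14$, and shows that $m':=m+2n+2$ satisfies $m'=\Omega(n\log U)$ and $m'\ge U^{\Omega(n/(q+1))}$. For large $n$ the first bound implies $m'\le2m\le m^2$, and the theorem follows.
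\qed

Finally, we show that no degree suffices for an exact formulation, if the polynomials are convex everywhere as in Theorem~\ref{t-all}(ii).

\begin{proposition}\label{p-exact}
For $L>0$, the game $\cG_n$ has no weak $(L,0)$-formulation of any type $(m,d,q)$ in which all the polynomials are convex on $\RR^{n+q}$.
\end{proposition}
\proof
Suppose that $Q=\{z\mid g_i(z)\le0\text{ for all }i\}$ gives such a formulation. Let $X_i$ be the linear space of directions along which $g_i$ is invariant. A convex polynomial that is constant on a segment is constant on the line through it, and hence on every parallel line \cite[Corollary 8.6.1]{Roc70}.

Let $F$ be a non-empty face of $Q$, let $z$ be in its relative interior, and let $I:=\{i\mid g_i(z)=0\}$. For $i\in I$, the convex function $g_i$ attains its maximum over $F$ at $z$, so it vanishes on $F$. Thus the direction space of $F$ is contained in $\bigcap_{i\in I}X_i$. Conversely, if $\Delta$ is a short vector in this intersection, then $z\pm\Delta$ lie in $Q$, and hence in $F$. So the faces of $Q$ have at most $2^m$ different direction spaces.

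There are infinitely many $a\in(b^{-L},b^L)^{s+1}$ with $a_0=\gm(a)=1$. By \raf{e-gm} and the AM--GM inequality, both blocks of every point of $Q$ satisfy $y_0\le\frac1s\sum_{i=1}^sy_i/a_i$, with equality exactly when the block is a multiple of $a$. The points with equality in both blocks form a face $F_a$, whose projection lies in the plane $\RR a\times\RR a$. This projection has positive dimension, since it contains positive multiples of $(a,a)$ and of $(a,(1+\omega)a)$ for small $\omega>0$. The planes for different $a$ meet only in $0$. Hence the faces $F_a$ have pairwise different direction spaces, a contradiction.
\qed

\begin{thebibliography}{FGPST22}

\bibitem[AGKS22]{AGKS22}
X.~Allamigeon, S.~Gaubert, R.~D. Katz, and M.~Skomra.
\newblock Universal complexity bounds based on value iteration for stochastic mean payoff games and entropy games.
\newblock arXiv:2206.09044, 2022.

\bibitem[AGS18]{AGS18}
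X.~Allamigeon, S.~Gaubert, and M.~Skomra.
\newblock Solving generic nonarchimedean semidefinite programs using stochastic game algorithms.
\newblock {\em Journal of Symbolic Computation}, 85:25--54, 2018.

\bibitem[Bar14]{Bar14}
A.~Barvinok.
\newblock Thrifty approximations of convex bodies by polytopes.
\newblock {\em International Mathematics Research Notices}, 2014(16):4341--4356, 2014.

\bibitem[BEGM13]{BEGM13}
E.~Boros, K.~Elbassioni, V.~Gurvich, and K.~Makino.
\newblock On canonical forms for zero-sum stochastic mean payoff games.
\newblock {\em Dynamic Games and Applications}, 3(2):128--161, 2013.

\bibitem[BEGM17]{BEGM17}
E.~Boros, K.~Elbassioni, V.~Gurvich, and K.~Makino.
\newblock A convex programming-based algorithm for mean payoff stochastic games with perfect information.
\newblock {\em Optimization Letters}, 11, 2017. Statements are numbered as in arXiv:1610.06681.

\bibitem[BF34]{BF34}
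T.~Bonnesen and W.~Fenchel.
\newblock {\em Theorie der konvexen K\"orper}.
\newblock Springer, Berlin, 1934.

\bibitem[BLS24]{BLS24}
M.~Bodirsky, G.~Loho, and M.~Skomra.
\newblock Reducing stochastic games to semidefinite programming.
\newblock arXiv:2411.09646, 2024.

\bibitem[BN01]{BN01}
A.~Ben-Tal and A.~Nemirovski.
\newblock On polyhedral approximations of the second-order cone.
\newblock {\em Mathematics of Operations Research}, 26(2):193--205, 2001.

\bibitem[FGPST22]{FGPST22}
H.~Fawzi, J.~Gouveia, P.~A. Parrilo, J.~Saunderson, and R.~R. Thomas.
\newblock Lifting for simplicity: Concise descriptions of convex sets.
\newblock {\em SIAM Review}, 64(4):866--918, 2022.

\bibitem[Gil57]{Gil57}
D.~Gillette.
\newblock Stochastic games with zero stop probabilities.
\newblock In {\em Contributions to the Theory of Games III}, pages 179--187. Princeton University Press, 1957.

\bibitem[GKK88]{GKK88}
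V.~Gurvich, A.~Karzanov, and L.~Khachiyan.
\newblock Cyclic games and an algorithm to find minimax cycle means in directed graphs.
\newblock {\em USSR Computational Mathematics and Mathematical Physics}, 28:85--91, 1988.

\bibitem[Goe15]{Goe15}
M.~X. Goemans.
\newblock Smallest compact formulation for the permutahedron.
\newblock {\em Mathematical Programming}, 153:5--11, 2015.

\bibitem[Ham63]{Ham63}
P.~C. Hammer.
\newblock Approximation of convex surfaces by algebraic surfaces.
\newblock {\em Mathematika}, 10:64--71, 1963.

\bibitem[Kha83]{Kha83}
L.~Khachiyan.
\newblock Convexity and complexity in polynomial programming.
\newblock In {\em Proceedings of the International Congress of Mathematicians, Warsaw}, pages 1569--1577, 1983.

\bibitem[KP11]{KP11}
V.~Kaibel and K.~Pashkovich.
\newblock Constructing extended formulations from reflection relations.
\newblock In {\em Proc. 15th IPCO}, pages 287--300, 2011.

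\bibitem[Kro10]{Kro10}
A.~Kro\'o.
\newblock On approximation of convex bodies by convex algebraic level surfaces.
\newblock {\em Journal of Approximation Theory}, 162, 2010.

\bibitem[KW15]{KW15}
V.~Kaibel and S.~Weltge.
\newblock Lower bounds on the sizes of integer programs without additional variables.
\newblock {\em Mathematical Programming}, 154:407--425, 2015.

\bibitem[LL69]{LL69}
T.~M. Liggett and S.~A. Lippman.
\newblock Stochastic games with perfect information and time average payoff.
\newblock {\em SIAM Review}, 11(4):604--607, 1969.

\bibitem[LXF26]{LXF26}
T.~Lu, H.~Xiao, and Q.~Fang.
\newblock A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions.
\newblock arXiv:2611.35463, 2026.

\bibitem[Ope26]{Ope26}
OpenAI.
\newblock Turn-based stochastic mean-payoff games in deterministic quasipolynomial time.
\newblock Preprint, github.com/openai/math, 2026.

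\bibitem[Riv90]{Riv90}
T.~J. Rivlin.
\newblock {\em Chebyshev Polynomials}.
\newblock Wiley, New York, second edition, 1990.

\bibitem[Roc70]{Roc70}
R.~T. Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem[Rot13]{Rot13}
T.~Rothvo\ss.
\newblock Some 0/1 polytopes need exponential size extended formulations.
\newblock {\em Mathematical Programming}, 142:255--268, 2013.

\bibitem[Sch09]{Sch09}
S.~Schewe.
\newblock From parity and payoff games to linear programming.
\newblock In {\em Proc. 34th MFCS}, pages 675--686, 2009.

\end{thebibliography}
\end{document}
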